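# The generalized Nyquist relation for plane harmonic fields: a sharp lower bound for convex cells

Claude

*Autonomous unpublished manuscript*

## Summary

Sansò and Sona accept a continuous model of $N$ point measurements when the field at each point is close to its mean over a surrounding cell. Their estimate of the discrepancy is proportional to the Laplacian, so it vanishes on harmonic fields. The best possible accuracy for such fields is determined here in the plane, for convex cells of comparable areas which may leave a vanishing margin of the region uncovered.

The mean discrepancy on harmonic waves is asymptotically at least an explicit constant times $N^{-3}$, and the regular honeycomb attains this constant. For a smooth positive density of measurements on a simply connected region, the order $N^{-3}$ can be reached in root mean square if and only if the logarithm of the density is harmonic. Otherwise the root mean square discrepancy is at least a constant times $N^{-11/4}$.

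Both lower bounds rest on a proof that a convex hexagon with the mean value property up to degree five is regular. Some restriction on the cells is necessary: in every dimension, a bounded measurable lattice tile has the exact mean value property for entire harmonic functions.

## 1. Introduction

This section recalls the criterion under study and states the results.

Consider measurements $Y_i=y(t_i)+\nu_i$, $i=1,\dots,N$, with independent Gaussian noises of variance $\sigma_\nu^2$. To pass to a continuous field of measurements, Sansò and Sona (1995) assign to each node $t_i$ a cell $T_i$ of measure $\mu_i$. This produces the discrepancies

$$e_i(y)=\frac1{\mu_i}\int_{T_i}y-y(t_i).\tag{1.1}$$

Their condition (2.43) for accepting the continuous model is

$$\frac1N\sum_i|e_i(y)|\ll\sigma_\nu .\tag{1.2}$$

For cubic cells in dimension $D$, with central nodes of density $\rho$, they approximate the left side by $\frac1{24}N^{-2/D}\int|\Delta y|\rho^{1-2/D}$. Applied to a sine wave, this gives their generalized Nyquist relation.

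For a potential outside its sources that expression is zero, and the discrepancy depends on finer properties of the cells. We ask how small it can be made by choosing cells and nodes as well as possible.

Let $T\subset\mathbb C$ be a bounded, simply connected Lipschitz domain of area $|T|$. Let $\rho$ be smooth and positive near $\overline T$, with $\int_T\rho=1$. A *convex design of density* $\rho$ specifies, for infinitely many $N$, closed convex cells $T_1,\dots,T_N\subset\overline T$ with disjoint interiors, and nodes $t_i\in T_i$, such that:

- (a) each compact subset of $T$ is covered by the cells when $N$ is large;
- (b) $\Lambda^{-1}\le N\mu_i\le\Lambda$ for some constant $\Lambda$;
- (c) $N^{-1}\sum_i\varphi(t_i)\to\int_T\varphi\rho$ for every $\varphi\in C(\overline T)$.

Conditions (b) and (c) are weak forms of relations (2.7) and (2.6) of Sansò and Sona. We assume no periodicity and no bound on diameters. Cells need not meet side to side, and nodes need not be barycentres.

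The harmonic moments of a cell are

$$m_{ik}=\frac1{\mu_i}\int_{T_i}(z-t_i)^k,\qquad k\ge1 .$$

In place of the sine wave we use the harmonic waves $A\operatorname{Re}\exp\{\mathrm i\phi+ne^{\mathrm i\theta}(z-t_i)\}$, with a fixed wave number $n>0$ and amplitude $A$ at the node. By Parseval's identity, the root mean square of $e_i$ over the phase $\phi$ and the direction $\theta$ is $A\varepsilon_i/\sqrt2$, where

$$\varepsilon_i^2=\sum_{k\ge1}\Big(\frac{n^k|m_{ik}|}{k!}\Big)^2 .\tag{1.3}$$

We measure a design by

$$E_p=\Big(\frac1N\sum_i\varepsilon_i^p\Big)^{1/p},\qquad1\le p<\infty .$$

The case $p=1$ corresponds to (1.2). The case $p=2$ is natural statistically, since the total variation distance between Gaussian vectors of covariance $\sigma_\nu^2I$ depends on the Euclidean distance between their means.

**Theorem 1.1**

*Put $\kappa=1/(204120\sqrt3)$. Every convex design of density $\rho$ satisfies*

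$$\liminf_{N\to\infty}N^3E_p\ \ge\ \kappa n^6\Big(\int_T\rho^{1-3p}\Big)^{1/p}\ \ge\ \kappa n^6|T|^3 .\tag{1.4}$$

*For the regular honeycomb, $N^3E_p\to\kappa n^6|T|^3$. Moreover, every convex design satisfies*

$$\liminf_{N\to\infty}N^3\max_y\frac1N\sum_i|e_i(y)|>0,\tag{1.5}$$

*where $y$ ranges over the twelve fields $\operatorname{Re}z^k$, $\operatorname{Im}z^k$, $1\le k\le6$.*

One might expect a variable density to affect only the constant. It can also change the exponent.

**Theorem 1.2**

*(i) If $\log\rho$ is harmonic in $T$, there is a convex design of density $\rho$ with $\max_i\varepsilon_i=O(N^{-3})$. For this design, $\max_i|e_i(y)|=O(N^{-3})$ for every $y$ harmonic near $\overline T$.*

*(ii) If $\log\rho$ is not harmonic in $T$, every convex design of density $\rho$ satisfies*

$$\liminf_{N\to\infty}N^{\frac52+\frac1{2p}}E_p>0\qquad(1<p\le2).\tag{1.6}$$

Since $E_p$ is non-decreasing in $p$, it follows that for each $p>1$ the order $N^{-3}$ is attainable exactly when $\Delta\log\rho=0$.

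Without a condition on the shape of the cells there is no lower bound.

**Theorem 1.3**

*For every $D\ge2$ there are a ball $B\subset\mathbb R^D$ and a measurable set $P$, with $0\in P\subset B$, such that the translates of $P$ by $\mathbb Z^D$ partition $\mathbb R^D$ and $\int_Py=y(0)$ for every $y$ harmonic near $\overline B$.*

**Remark 1.1**

That a regular hexagon averages harmonic functions to sixth order is immediate from its symmetry. Also classical is the Motzkin–Schoenberg formula for the moments of a polygon, which is our starting point (Davis 1964; Milanfar et al. 1995; Pasechnik and Shapiro 2014). Theorem 2.1 below is a polygonal counterpart of the characterization of balls by the mean value property (Kuran 1972; see Kuznetsov 2022). We know of no earlier proof of it, or of the three theorems above.

The closest optimality results are Fejes Tóth's theorem on sums of moments and its stability version (see Gruber 2001). The use of Euler's relation comes from that theory. Those results concern increasing functions of $|z-t_i|$, where no cancellation occurs. Gabrielli, Joyce and Torquato (2008) do cancel the moments of tiles to any order, by placing several points in each tile.

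It is known that the conformal image of a lattice has a density with harmonic logarithm (Rothen et al. 1993), and that hexagonal circle packings approximate conformal maps (Rodin and Sullivan 1987). In Theorem 1.2(ii) no lattice or map is given. The conformal structure has to be recovered from the size of the discrepancy, in the presence of defects.

**Remark 1.2**

Our bounds concern the cell by cell comparison (1.1), for fields harmonic in the plane of the measurements. They do not bound the Le Cam distance between regression and white noise (Brown and Low 1996; Reiß 2008), in which arbitrary transformations of the data are allowed.

## 2. Harmonic moments of a single cell

In this section we find the convex polygons with at most six sides whose first five moments vanish, and we show that the answer is stable. The node is at the origin, the area is $\mu$, the moments are $m_k$, and $\omega=e^{\mathrm i\pi/3}$.

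We use the plane case of Theorem 4.1 of Kannan, Lovász and Simonovits (1995), in its affine form:

> (KLS) If the uniform distribution on a plane convex body has covariance eigenvalues $\lambda_1\ge\lambda_2$, then the body contains an ellipse with semi-axes $\sqrt{2\lambda_1}$, $\sqrt{2\lambda_2}$ centred at its barycentre, and lies in the concentric ellipse twice as large.

Expanding the square in the definition of $m_2$ gives

$$\lambda_1-\lambda_2=|m_2-m_1^2| .\tag{2.1}$$

Let $P$ be a convex polygon with corners $z_0,\dots,z_{v-1}$, numbered cyclically and counterclockwise. Let $S_j$ be the area of the triangle $z_{j-1}z_jz_{j+1}$. For a polynomial $f$, evaluating $\int_Pf''=\frac{\mathrm i}2\oint f'\,d\bar z$ side by side gives the Motzkin–Schoenberg formula

$$\int_Pf''=\sum_j\frac{2S_j\,f(z_j)}{(z_j-z_{j-1})(z_j-z_{j+1})} .\tag{2.2}$$

Put $Q(z)=\prod_j(z-z_j)$. Then

$$\int_P(z^2Q)''=0 .\tag{2.3}$$

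For the regular polygon, $Q=z^v-R^v$. The moments vanish by symmetry unless $v$ divides $k$, and (2.3) gives

$$m_v=\frac{2R^v}{(v+1)(v+2)} .\tag{2.4}$$

A regular hexagon has $\mu=\frac{3\sqrt3}2|R|^2$, so that $|m_6|/6!=\kappa\mu^3$.

**Theorem 2.1**

*A convex polygon with at most six sides and $m_1=\dots=m_5=0$ is a regular hexagon centred at the origin.*

*Proof.* The origin is the barycentre, so it is an interior point. If $v\le5$, the left side of (2.3) equals $2\mu Q(0)\ne0$. Hence $v=6$.

Apply (2.2) to $f=z^2Q(z)/(z-z_j)$, whose second derivative has degree five. We obtain

$$S_j\,z_j^3\prod_{l=2}^4(z_j-z_{j+l})=-\mu\prod_{k=0}^5z_k\qquad\text{for every }j .\tag{2.5}$$

Write $z_j=r_je^{\mathrm i\theta_j}$, with $\theta_j$ increasing and $\theta_{j+6}=\theta_j+2\pi$. By (2.1) and (KLS),

$$L:=\log\frac{\max r_j}{\min r_j}\le\log2 .$$

We shall use the arguments in (2.5) to bound the angular irregularity by $L$. The moduli will then bound $L$ by the angular irregularity.

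*The arguments.* Put

$$\beta_{jl}=\operatorname{Arg}(1-z_{j+l}/z_j)\in(-\pi,\pi),\qquad K_j=3\theta_j+\sum_{l=2}^4(\theta_j+\beta_{jl}).$$

By (2.5), all the $K_j$ are congruent modulo $2\pi$. The expression $\theta_j+\beta_{jl}$ is a determination of the direction of the chord $z_j-z_{j+l}$, continuous as its distinct endpoints move on $\partial P$. A chord of a convex curve turns weakly counterclockwise when either endpoint advances. Hence $K_{j+1}>K_j$.

Since $K_{j+6}-K_j=12\pi$, each increment equals $2\pi$. Rotate $P$ so that $K_0=0$, and write $\theta_j=\pi j/3+x_j$. Then

$$6x_j+\beta_{j2}+\beta_{j3}+\beta_{j4}=0 .$$

Let $X=\max|x_j|$. After the reflection $z_j\mapsto\bar z_{-j}$, if necessary, some index has $x_j=-X$. Define $\beta(\lambda,\psi)=\operatorname{Arg}(1+e^{\lambda+\mathrm i\psi})$ for $|\psi|<\pi$. At that index,

$$6X=\sum_{l=2}^4\beta\Big(\log\frac{r_{j+l}}{r_j},\psi_l\Big),\qquad\frac{(l-3)\pi}3\le\psi_l\le\frac{(l-3)\pi}3+2X,\tag{2.6}$$

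where $\psi_l=\theta_{j+l}-\theta_j-\pi$.

The value $\beta(\lambda,\psi)$ lies between $0$ and $\psi$, strictly if $\psi\ne0$. If $X\ge\pi/6$, the three upper bounds for the $\psi_l$ are non-negative and add up to $6X$. As $\psi_4>0$, this contradicts (2.6). So $X<\pi/6$.

Next we have

$$\beta_\lambda=\frac{\sin\psi}{2(\cosh\lambda+\cos\psi)},\qquad\beta_\psi=\frac12+\frac{\sinh\lambda}{2(\cosh\lambda+\cos\psi)} .$$

The function $\beta$ is odd in $\psi$, and $0<\beta_\lambda(\lambda,\pi/3)\le1/(2\sqrt3)$. Therefore the sum in (2.6), with each $\psi_l$ replaced by its lower bound, is at most $L/(2\sqrt3)$.

For $|\lambda|\le\log2$ and $|\psi|\le2\pi/3$, the derivative $\beta_\psi$ increases with $\lambda$, so

$$\beta_\psi\le\frac12+\frac3{2(5+4\cos\psi)} .$$

This is at most $5/7$, $4/5$ and $1$ for $|\psi|\le\pi/3$, $\pi/2$ and $2\pi/3$ respectively. Thus

$$6X\le\frac L{2\sqrt3}+2X\Big(\frac57+\frac57+1\Big),$$

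which gives $X<0.18<\pi/12$. It follows that $\psi_4<\pi/2$, and the last $1$ can be replaced by $4/5$. We conclude that

$$X\le\frac{35}{108\sqrt3}\,L\le0.188\,L<\frac\pi{24} .\tag{2.7}$$

*The moduli.* Put $a=\theta_j-\theta_{j-1}$ and $b=\theta_{j+1}-\theta_j$. Then

$$2S_j=r_{j-1}r_j\sin a+r_jr_{j+1}\sin b-r_{j-1}r_{j+1}\sin(a+b).$$

Dividing the modulus of (2.5) by $\prod r_k$ gives

$$2\mu=r_j^2\Big[\frac{r_j}{r_{j+1}}\sin a+\frac{r_j}{r_{j-1}}\sin b-\sin(a+b)\Big]\prod_{l=2}^4\Big|\frac{r_j}{r_{j+l}}-e^{\mathrm i(\theta_{j+l}-\theta_j)}\Big| .$$

By (2.7), the three angles in the product have negative cosine. So each factor after $r_j^2$ increases with the ratios $r_j/r_k$. When all these ratios are replaced by $1$, the factors are positive and their product is

$$\Gamma_j=32\sin\Big(\frac\pi3+\frac{x_{j+1}-x_{j-1}}2\Big)\prod_{l=1}^5\sin\Big(\frac{l\pi}6+\frac{x_{j+l}-x_j}2\Big).$$

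Hence $2\mu\ge r_j^2\Gamma_j$ at a farthest corner and $2\mu\le r_j^2\Gamma_j$ at a nearest one. Consequently

$$2L\le\max_j\log\Gamma_j-\min_j\log\Gamma_j .$$

The linear term in the Taylor expansion of $\log\Gamma_j$ is

$$\ell_j(x)=\frac2{\sqrt3}(x_{j+1}-x_{j-1})+\frac1{2\sqrt3}(x_{j+2}-x_{j-2}),\qquad|\ell_j(x)|\le\frac{5X}{\sqrt3} .\tag{2.8}$$

The argument of each sine moves by at most $X<\pi/24$, and $(\log\sin)''=-\csc^2$. Since

$$2\csc^2\frac\pi8+3\csc^2\frac{7\pi}{24}+\csc^2\frac{11\pi}{24}<20,$$

the remainder lies between $-10X^2$ and $0$. Therefore

$$2L\le\frac{10X}{\sqrt3}+10X^2\le8X\le1.504\,L .$$

So $L=0$, and (2.7) gives $X=0$. ∎

For the stable version, let $z_0,\dots,z_5$ be a counterclockwise list of boundary points of $P$ which includes all its corners. Repetitions are allowed. Put

$$d=\min_{R\in\mathbb C}\max_j|z_j-R\omega^j| .\tag{2.9}$$

**Theorem 2.2**

*Suppose that $0\in P$, $\operatorname{diam}P\le M$ and $\mu\ge1/M$. Then*

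$$d\le C(M)\sum_{k=1}^5|m_k| .$$

*If $P$ has at most five sides, the sum is at least $c(M)>0$.*

*Proof.* The admissible lists form a compact set on which the moments are continuous. Those whose polygon has at most five sides form a closed subset, so the second assertion follows from Theorem 2.1.

By the same theorem and compactness, it suffices to prove the first assertion near a regular list, which we normalize to $z_j=\omega^j$. By Taylor's formula, it is enough to show that the differential of $(m_1,\dots,m_5)$ there vanishes only on the variations $\delta z_j=c\,\omega^j$, $c\in\mathbb C$.

Let $\delta z_j=\omega^j(u_j+\mathrm ix_j)$ be in the kernel. For an arbitrary convex hexagon, the two sides of (2.5) differ by a linear combination of $m_1,\dots,m_5$ with smooth coefficients. So the logarithmic variation of the left side does not depend on $j$. Its imaginary and real parts give

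$$\frac92x_j+\frac12\sum_{l=2}^4x_{j+l}+\frac{u_{j+4}-u_{j+2}}{2\sqrt3}=c_1,\qquad\frac{13}2u_j+\frac12\sum_{l=2}^4u_{j+l}+\ell_j(x)=c_2 .$$

By subtracting constants from $x$ and $u$ we arrange that $c_1=c_2=0$. In the maximum norm we then have $3\|x\|\le\|u\|/\sqrt3$ and, by (2.8), $5\|u\|\le5\|x\|/\sqrt3$. Hence $x=u=0$. ∎

## 3. Lower bounds for convex designs

We now pass from one cell to the whole design. Put $h=N^{-1/2}$. Constants below do not depend on $N$ or $i$.

In proving (1.4) we may pass to a subsequence on which $N^3E_p$ tends to its lower limit, supposed finite. We prove (1.6) by contradiction, again along a subsequence. In both cases $E_1=O(N^{-2})$, which we assume from now on.

It follows that $\varepsilon_i\le NE_1=O(h^2)$. By (2.1), the covariance eigenvalues of each cell differ by $O(h^2)$. By (KLS), the smaller one is at most $\mu_i/(2\pi)$. So both are $O(h^2)$, and (KLS) gives

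$$\operatorname{diam}T_i\le Ch .\tag{3.1}$$

Consider the cells meeting a fixed compact subset of $T$, for large $N$. By (a), (b) and (3.1), each is surrounded by a bounded number of neighbours. It meets each neighbour in a point or a segment, so it is a polygon.

Call a point belonging to at least three cells a *vertex*. Every corner is a vertex, because the angles of convex cells do not exceed $\pi$. Three cells share at most one point, so the number $s_i$ of vertices on $\partial T_i$ is bounded. The segment between two consecutive vertices is an *edge*, and it is common to exactly two cells.

If $s_i=6$, apply (2.9) to the vertices of $(T_i-t_i)/h$. Call the minimum $d_i$ and a minimizer $R_i$. If $s_i\ne6$, put $d_i=1$ and $R_i=0$. Finally set

$$b_i=\sum_{k=1}^5h^{-k}|m_{ik}| .$$

The numbers $d_i$, $R_i$ and $b_i$ are bounded. By Theorem 2.2, $d_i\le Cb_i$ whenever $s_i\le6$. Since $b_i\le Ch^{-5}\varepsilon_i$, we also have

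$$\sum_ib_i^2\le C\sum_ib_i^p\le CN^{1+5p/2}E_p^p\qquad(1\le p\le2).\tag{3.2}$$

Cells with more than six vertices are not controlled by their own moments. We count them with a localized form of Euler's relation.

**Lemma 3.1**

*For every compact $K\subset T$,*

$$Z(K):=\sum_{t_i\in K}d_i^2\le C_K\Big(\sum_ib_i^2+N^{1/4}\Big).\tag{3.3}$$

*Proof.* Let $\alpha_{iv}$ be the angle of $T_i$ at the vertex $v$, diminished by $2\pi/3$. Then

$$\sum_v\alpha_{iv}=\frac\pi3(s_i-6),\qquad\sum_i\alpha_{iv}\le0,\qquad|\alpha_{iv}|\le Cd_i .$$

The second relation holds because at least three cells meet at $v$. The third is trivial unless $d_i$ is small, and in that case (b) bounds $|R_i|$ from below.

Choose $\varphi\in C_c^\infty(T)$ with $0\le\varphi\le1$ and $\varphi=1$ on $K$. Let $K'\subset T$ be a compact neighbourhood of its support. Then

$$\frac\pi3\sum_i\varphi(t_i)(s_i-6)\le\sum_{i,v}\big(\varphi(t_i)-\varphi(v)\big)\alpha_{iv}\le Ch\sum_{t_i\in K'}d_i\le CZ(K')^{1/2} .$$

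The negative terms on the left come from cells with $s_i\le5$, whose number is at most $C\sum b_i^2$. This bounds the number of cells with $t_i\in K$ and $s_i\ge7$. Adding the contribution of the other cells, we get

$$Z(K)\le C\sum_ib_i^2+CZ(K')^{1/2} .$$

Apply this inequality to $K$ and then to $K'$, and use the trivial bound $Z\le CN$ on the next compact set. The result is (3.3). ∎

*Proof of the lower bounds in Theorem 1.1.* Along our subsequence $E_1\le E_p=O(N^{-3})$. By (3.2) with exponent $1$ and (3.3), $Z(K)=O(N^{1/2})$. Hence $\sum_{t_i\in K}d_i=o(N)$ for every compact $K\subset T$.

Comparison with the regular hexagon gives

$$N^3|m_{i6}|/6!=\kappa(N\mu_i)^3+O(d_i).$$

As $N\mu_i$ is bounded, this implies

$$(N^3\varepsilon_i)^p\ge(\kappa n^6)^p(N\mu_i)^{3p}-Cd_i .$$

With $\rho_i=\rho(t_i)$, convexity of the power function gives

$$(N\mu_i)^{3p}\ge\rho_i^{-3p}+3p\,\rho_i^{1-3p}\big(N\mu_i-\rho_i^{-1}\big).$$

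Multiply by $\varphi(t_i)/N$, where $\varphi\in C_c(T)$ and $0\le\varphi\le1$, and sum over $i$. By (c), the first term tends to $\int\varphi\rho^{1-3p}$. The second tends to zero, since the Riemann sum $\sum\varphi(t_i)\rho_i^{1-3p}\mu_i$ has that same limit. Letting $\varphi$ increase to $1$ proves the first inequality in (1.4). The second is Jensen's inequality.

The whole argument uses only the terms $k\le6$ of (1.3), so it remains valid when that series is truncated there. Now

$$m_{ik}=\sum_{l=1}^k\binom kl(-t_i)^{k-l}e_i(z^l).$$

If (1.5) failed, the truncated $E_1$ would be $o(N^{-3})$ along a subsequence, contrary to (1.4). ∎

*Proof of Theorem 1.2(ii).* Suppose that $E_p=o(N^{-5/2-1/(2p)})$ along a subsequence. By (3.2) and (3.3),

$$hZ(K)\to0\qquad\text{for every compact }K\subset T.\tag{3.4}$$

We show that $\log\rho$ must be harmonic.

Let $F_N$ be the function equal to $R_i^6$ on $T_i$. On an edge with endpoints $v,v'$ put $G=((v'-v)/h)^6$. This value does not depend on the orientation of the edge, so the two adjacent cells assign it the same value. Since $\omega-1=\omega^2$, we have

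$$|G-R_i^6|\le Cd_i\qquad\text{on }\partial T_i .\tag{3.5}$$

The key fact is that the contour integral of $G$ is of second order:

$$\Big|\oint_{\partial T_i}G\,dz\Big|\le Chd_i^2 .\tag{3.6}$$

This is trivial if $s_i\ne6$. Otherwise write the edge vectors as $h(R_i\omega^{j+2}+\delta_j)$, with $|\delta_j|\le2d_i$. The boundary closes up, so $\sum_j\delta_j=0$. Hence

$$\frac1h\oint_{\partial T_i}G\,dz=\sum_j(R_i\omega^{j+2}+\delta_j)^7=R_i^7\sum_j\omega^{j+2}+7R_i^6\sum_j\delta_j+O(d_i^2)=O(d_i^2).$$

Let $\varphi$ be smooth and supported in a fixed compact subset of $T$, and let $\varphi_i$ be its mean on $T_i$. Each edge is traversed once in each direction, so $\sum_i\oint_{\partial T_i}G\varphi\,dz=0$. By Stokes' formula,

$$2\mathrm i\int F_N\bar\partial\varphi=\sum_i\oint_{\partial T_i}(R_i^6-G)(\varphi-\varphi_i)\,dz-\sum_i\varphi_i\oint_{\partial T_i}G\,dz .$$

The cells are convex, with inradius and diameter comparable to $h$. So the trace inequality $\int_{\partial T_i}|\varphi-\varphi_i|\,|dz|\le C\int_{T_i}|\nabla\varphi|$ holds uniformly. From (3.5), (3.6) and the Cauchy–Schwarz inequality we obtain, for a slightly larger compact set $K$,

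$$\Big|\int F_N\bar\partial\varphi\Big|\le ChZ(K)^{1/2}\|\nabla\varphi\|_2+ChZ(K)\|\varphi\|_\infty .\tag{3.7}$$

Both coefficients tend to zero by (3.4).

To control $|F_N|$ we need strong convergence. Fix a disc $U$ with closure in $T$, and $\chi\in C_c^\infty(T)$ equal to $1$ on $U$. Let $\mathcal C$ denote convolution with $1/(\pi z)$, so that $\bar\partial\,\mathcal C\psi=\psi$. For $\psi\in C_c^\infty(U)$ with $|\psi|\le1$, the norms $\|\mathcal C\psi\|_\infty$ and $\|\nabla\mathcal C\psi\|_2$ are uniformly bounded, the latter by Plancherel's theorem. With $\varphi=\chi\,\mathcal C\psi$, Fubini's theorem gives

$$\int F_N\bar\partial\varphi=\int(F_N-H_N)\psi,\qquad H_N=\mathcal C(F_N\bar\partial\chi).$$

Taking the supremum over $\psi$ in (3.7) shows that $F_N-H_N\to0$ in $L^1(U)$. The functions $H_N$ are holomorphic and uniformly bounded in $U$. So, along a further subsequence, $F_N$ converges in $L^1(U)$ to a holomorphic function $H$.

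Finally, $N\mu_i=\frac{3\sqrt3}2|R_i|^2+O(d_i)$. By (3.4), the step function equal to $N\mu_i$ on $T_i$ therefore tends to $\frac{3\sqrt3}2|H|^{1/3}$ in $L^1(U)$. By (b), $H$ has no zeros, and the reciprocals also converge in $L^1(U)$. By (c) and (3.1), those reciprocals tend weakly to $\rho$. Thus

$$\rho=\frac2{3\sqrt3}\,|H|^{-1/3}\qquad\text{in }U,$$

and $\log\rho$ is harmonic in every such disc. ∎

## 4. Examples

The three constructions in this section supply the remaining assertions of Theorems 1.1–1.3.

**Example 4.1**

Take the cells of a fine regular grid that lie in $T$, with their centres as nodes. Then $N\mu\to|T|$, and (2.4) gives the leading term of $\varepsilon_i$.

| Cell | Leading term of $\varepsilon_i$ | Order |
|---|---|---|
| equilateral triangle | $\approx0.0113\,n^3\mu^{3/2}$ | $N^{-3/2}$ |
| square | $n^4\mu^2/1440$ | $N^{-2}$ |
| regular hexagon | $\kappa n^6\mu^3\approx2.83\cdot10^{-6}\,n^6\mu^3$ | $N^{-3}$ |

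The last line completes the proof of Theorem 1.1. For fixed $n$ and large $N$, the best generalized Nyquist relation that a convex design can offer for harmonic waves is therefore

$$\frac\kappa{\sqrt2}\Big(\frac{n^2|T|}N\Big)^3\frac A{\sigma_\nu}\ll1 .$$

The order $N^{-2}$ is available for every density. For small $a$, take the squares of a grid of side $\sqrt a$ that lie in $T$. Cut each into $k^2$ equal squares, where $k=\lceil\sqrt{\rho/a}\,\rceil$ is evaluated at its centre. This is a convex design of density $\rho$, and with central nodes it has $m_{i1}=m_{i2}=m_{i3}=0$.

**Example 4.2**

We prove Theorem 1.2(i) by taking a conformal image of the honeycomb and correcting its second moments.

Since $\log\rho$ is harmonic and $T$ is simply connected, there is a holomorphic $\Psi$ on $T$ with $|\Psi'|^2=\rho$. It is locally injective. All its derivatives are bounded, because $\Psi''/\Psi'=\partial\log\rho$. We write $\Phi$ for its local inverses.

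Take a regular honeycomb whose cells have corners $w+a\omega^j$, and pull it back by $\Psi$. Keep the curvilinear hexagons at distance at least $C_0a$ from $\partial T$, with $C_0$ large. Move each corner $v$ to $v+a^2\xi(v)$, where $\xi$ is a smooth complex function on $\mathbb C$ to be chosen. Join the corners by segments and take the barycentres as nodes.

For small $a$ this is a convex design. Each new hexagon is within $O(a^2)$ of a regular one of side $a\rho^{-1/2}$, so it is convex. To check that the hexagons fit together, interpolate $(\mathrm{id}+a^2\xi)\circ\Phi$ affinely on the six equilateral triangles of each honeycomb cell, and compose with $\Psi$. This defines a continuous map outside a margin of width $O(a)$, which sends each curvilinear hexagon onto the new one. It differs from the identity by $O(a^2)$, and its derivative differs from the identity by $O(a)$. So it is injective on the retained cells, and by the contraction principle their images cover $T$ up to a margin of width $O(a)$. Moreover

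$$\mu_i\,\rho(t_i)=\tfrac{3\sqrt3}2a^2\,(1+O(a)).$$

Summing gives $N\sim2/(3\sqrt3a^2)$, and (b) and (c) follow.

To compute the moments of a cell, replace $a$ by a complex parameter $\zeta$ with $|\zeta|\le a$. The corners become $\Phi(w)+\zeta U_j(\zeta)$, where

$$U_j(\zeta)=\frac{\Phi(w+\zeta\omega^j)-\Phi(w)}\zeta+\bar\zeta\,\xi\big(\Phi(w+\zeta\omega^j)\big).$$

These functions are smooth in $\zeta,\bar\zeta$, and $U_j(0)=\Phi'(w)\omega^j$. So the moments about the barycentre have the form $m_k=\zeta^kg_k(\zeta)$, where the derivatives of $g_k$ are bounded uniformly over the cells.

Replacing $\zeta$ by $\omega\zeta$ only renumbers the corners. Hence the Taylor expansion of $g_k$ contains $\zeta^r\bar\zeta^s$ only if $k+r-s\equiv0\pmod 6$. At $\zeta=a$ this gives

$$m_1=0,\qquad m_2=\gamma a^4+O(a^6),\qquad m_3,\ m_4,\ m_5=O(a^6),\tag{4.1}$$

where $\gamma$ is the coefficient of $\bar\zeta^2$ in $g_2$.

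It remains to remove $\gamma$. Up to a common translation and terms $O(|\zeta|^3)$, the contribution of $\xi$ to $U_j$ is

$$|\zeta|^2\,\partial\xi\;U_j(0)+\bar\zeta^2\,\bar\partial\xi\;\overline{U_j(0)} ,$$

with derivatives taken at $\Phi(w)$. On the regular hexagon with corners $U_j(0)$, the mean of $z^2$ is zero and the mean of $|z|^2$ is $5/(12\rho)$. Therefore

$$\gamma=\gamma_0+\frac5{6\rho}\,\bar\partial\xi ,$$

where $\gamma_0$ is the value for $\xi=0$.

The quantity $\gamma_0$ is a smooth function of $\Phi',\Phi'',\Phi'''$. As a function of $\Phi(w)\in T$, it has bounded derivatives of all orders. Since $T$ is Lipschitz, $\rho\gamma_0$ extends to a function in $C_c^\infty(\mathbb C)$. The choice $\xi=-\frac65\,\mathcal C(\rho\gamma_0)$ makes $\gamma=0$ in every cell.

By (4.1), the first five moments are now $O(N^{-3})$. For $k\ge6$ we have $|m_{ik}|\le(Ca)^k$. This proves the bound on $\varepsilon_i$. The bound on $e_i(y)$ follows by writing $y$ locally as the real part of a power series. ∎

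**Remark 4.1**

Densities proportional to a power of the distance from a point outside $\overline T$ admit the order $N^{-3}$. A non-constant density with an interior local maximum never has a harmonic logarithm. For such a density, every convex design has $E_2\ge cN^{-11/4}$ for large $N$.

**Example 4.3**

We prove Theorem 1.3. Non-spherical homogeneous bodies with the exterior potential of a point mass are known (Barrett 1990; Connes, Damour and Fayet 1997). The additional requirement here is that the body tile space. We first solve the problem with a smooth weight, and then turn the weight into an indicator function. The second step adds oscillations in the manner of convex integration (cf. De Lellis and Székelyhidi 2009).

Write $\Pi f=\sum_{q\in\mathbb Z^D}f(\cdot+q)$. Take a radial function $g\in C_c^\infty$ with $g\ge0$, $g(0)>0$ and $\int g=1$, and put $g_r=r^{-D}g(\cdot/r)$. By Poisson summation and the rapid decay of $\hat g$,

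$$\Pi g_r=1+\Delta f_r,\qquad f_r\text{ smooth and periodic},\qquad\|f_r\|_{C^2}=O(r^{-D-1})\quad(r\to\infty).$$

Fix $\chi\in C_c^\infty$ with $\Pi\chi=1$, and set

$$w_0=g_r-\Delta(\chi f_r).$$

For large $r$ we have $g_r\ge cr^{-D}$ on the support of $\chi$, so $w_0\ge0$. Fix such an $r$, and an open ball $B$ containing the unit cube and the supports of $g_r$ and $\chi$.

Let $\mathcal W$ be the class of functions $w\in C_c^\infty(B)$ satisfying

$$w\ge0,\qquad\Pi w=1,\qquad\int wy=y(0)\quad\text{for all }y\text{ harmonic near }\overline B .\tag{4.2}$$

The mean value theorem and Green's formula show that $w_0\in\mathcal W$. Every $w\in\mathcal W$ has $0\le w\le1$ and integral $1$. With $L^2$ norms, put

$$J(w)=1-\|w\|^2=\int w(1-w)=\sum_{q\ne0}\int w\;w(\cdot+q).$$

This is positive, because $w$ is continuous. In what follows, the constants $c>0$ depend only on $B$.

The number of non-zero terms in the last sum is bounded. So for some $q\ne0$ the function $\eta=w\,w(\cdot+q)$ has $\|\eta\|\ge cJ(w)$. Choose $\eta_1\in C_c^\infty(\{\eta>0\})$ with $0\le\eta_1\le\eta/3$ and $\|\eta_1\|\ge\|\eta\|/4$. With $x_1$ the first coordinate, define

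$$u_k=-k^{-2}\Delta(\eta_1\cos kx_1)=\eta_1\cos kx_1+O(1/k),\qquad v_k=u_k-u_k(\cdot-q).$$

For large $k$ we have $|u_k|\le\eta/2$. Both $\eta$ and $\eta(\cdot-q)$ are at most $w$, so $|v_k|\le w$. Also $\Pi v_k=0$, and $v_k$ is the Laplacian of a function in $C_c^\infty(B)$. Hence $w+v_k\in\mathcal W$.

The functions $v_k$ tend weakly to zero. For a fixed integer $M>\operatorname{diam}B$, telescoping gives

$$M\|v_k\|\ge\|u_k-u_k(\cdot-Mq)\|=\sqrt2\,\|u_k\|\to\|\eta_1\| .$$

Thus $\|w+v_k\|^2\ge\|w\|^2+cJ(w)^2$ for all large $k$.

Repeating this step, we obtain a sequence $w_j\in\mathcal W$ with

$$\|w_{j+1}\|^2\ge\|w_j\|^2+cJ(w_j)^2,\qquad|\langle w_{j+1}-w_j,w_l\rangle|\le2^{-j}\quad(l\le j).$$

The norms do not exceed $1$, so $J(w_j)\to0$. For $j>l$,

$$\|w_j-w_l\|^2=\|w_j\|^2-\|w_l\|^2-2\langle w_j-w_l,w_l\rangle\le J(w_l)+2^{2-l} .$$

So the sequence converges in $L^2$. Its limit $w$ satisfies (4.2), the first two conditions almost everywhere, and $\int w(1-w)=0$. It is therefore the indicator function of a set $P\subset B$. A modification on a null set makes the partition exact and puts the origin in $P$. ∎

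After rescaling, these cells have equal volumes and diameters $O(N^{-1/D})$. Every discrepancy (1.1) of an entire harmonic field is then exactly zero.

## 5. Conclusions

For plane harmonic fields, the order $N^{-1}$ in the relation of Sansò and Sona can be improved to $N^{-3}$. Convex cells of comparable areas allow no further improvement, and on harmonic waves the regular honeycomb gives the best constant. In root mean square, the optimal order requires a density with harmonic logarithm, and every such density admits it. For arbitrary measurable cells the obstruction disappears.

Several questions remain open.

- When $\log\rho$ is not harmonic, we have placed the best order of $E_2$ between $N^{-11/4}$ and $N^{-2}$ without determining it.
- For $p=1$, Theorem 1.1 is sharp, but we do not know whether the order $N^{-3}$ forces $\Delta\log\rho=0$. That case tolerates about $\sqrt N$ irregular cells, which is exactly where (3.4) fails.
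- Equality in the first bound of (1.4) has been shown only for constant density.
- In three dimensions Euler's relation does not bound the mean number of faces, so the best order for convex cells will need a different argument.
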